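\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{\bf Turning Points in Varying Coefficient Models via Local Elemental Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The turning points of a varying coefficient mark where the effect of a predictor reverses its trend. Wang, Jiang and Liu (2022) stated that their adaptive knots, possibly together with spurious ones, locate these points when the predictors are independent of the conditioner. We remove the independence assumption, exclude spurious knots, and determine the best possible accuracy. Suppose there are $p$ predictors whose distribution depends on the conditioner with no continuity at all, and the coefficients are H\"older continuous with exponent $\theta$. We prove that a turning point of order $s$ has minimax localization rate $n^{-\gamma}$, where
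\[
\gamma=\min\Big\{\frac1{2s+1},\ \frac{p}{2s+1+(p-1)s/\theta}\Big\}.
\]
The number of predictors thus enters the exponent, although it is fixed and the conditioner is a scalar. An algorithm with no tuning parameter finds the number of turning points of each coefficient and attains this rate up to a logarithmic factor. Under independence the same algorithm attains the exponent $1/(2s+1)$ with merely continuous coefficients. We also show that the faster rates in the original statement do not hold.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In many regression problems the effect of a predictor changes with time, age or another background variable, and one wants to know where it is strongest or weakest. The varying coefficient model \citep{Hastie:1993} is suited to this question. For a response $y$, predictors $X=(x_1,\ldots,x_p)^T$ and a scalar conditioner $u$, it reads
\begin{equation}
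\label{equ:model}
y=\sum_{j=1}^p\beta_j(u)x_j+\epsilon .
\end{equation}
The coefficients are commonly fitted by local polynomials \citep{Fan:1999} or by splines with prescribed knots \citep{Huang:2002}. \citet{Wang:2022} choose the knots by a penalized piece-wise linear fit and interpret them as turning points. Their Theorem~1 assumes that $X$ is independent of $u$. It states that every turning point has a knot within $n^{-\gamma}$, for all $\gamma$ below a bound that depends only on the minimal segment size. The knots may outnumber the turning points. Independence is a serious restriction, and it fails in their own simulation designs.

Two lines of work bear on this problem. The first concerns the extrema of a single curve. \citet{Shoung:2001} estimate the mode of a unimodal regression function at a nearly optimal rate, and multiscale methods detect and locate several extrema \citep{Dumbgen:2001,Davies:2009}. For a univariate density that falls like $|u-c|^s$ near its mode $c$, \citet{Arias:2022} attain the minimax rate $n^{-1/(2s+1)}$ without knowing $s$. Convex functions are treated by \citet{Cai:2024}, and change points of piece-wise polynomials by \citet{Yu:2022}. In these problems there is no second coefficient that could be confounded with the first.

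The second line concerns such confounding. A heterogeneous treatment effect is a coefficient in (\ref{equ:model}) with $p=2$, the predictors being an intercept and a binary treatment. Its minimax estimation rate is slower than the usual one when the nuisance functions are rough \citep{Gao:2020,Kennedy:2024}, as \citet{Robins:2008,Robins:2009} had found for other functionals. These slow rates are governed by close pairs of observations. We know of no corresponding result for general $p$, or for turning points.

In this paper we show that, under unrestricted dependence, the accuracy is governed by close $p$-tuples of observations. We give a knots selection algorithm that recovers exactly the turning points of each coefficient (Theorem~\ref{theorem1}), and we find the minimax rate for every $p$ (Theorem~\ref{theorem2}). The main new ingredient is a pair of priors that no group of $p-1$ observations can tell apart, up to a negligible error. Proposition~\ref{prop1} shows that the range of $\gamma$ in \citet{Wang:2022} has to be reduced even under their assumptions. Proofs are in the Appendix.

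\section{Local elemental fitting method}
\label{sec:methodology}

\subsection{Local estimation of a coefficient}
\label{sec:local}

Let $(X_i,u_i,y_i)$ $(i=1,\ldots,n)$ be independent copies of $(X,u,y)$, with $p$ fixed. Write $\beta=(\beta_1,\ldots,\beta_p)^T$ and $\Sigma(u)=E(XX^T\mid u)$. Norms are Euclidean or operator norms. We assume that, for some $M\ge1$ and $\theta>0$,
\begin{itemize}
\item[(A1)] $u\sim\mathrm{Unif}(0,1)$, $\|X\|^2\le M$, and all eigenvalues of $\Sigma(u)$ are at least $1/M$;
\item[(A2)] $\beta$ is continuous, $\|\beta(u)\|\le M$, and $E(e^{z\epsilon}\mid X,u)\le e^{Mz^2/2}$ for all real $z$;
\item[(A3)] $\|\Sigma(u)-\Sigma(v)\|\,\|\beta(u)-\beta(v)\|\le M^2|u-v|^\theta$ for all $u,v\in[0,1]$.
\end{itemize}
If $X$ is independent of $u$, (A3) holds for every $\theta$. The setting of \citet{Wang:2022} is therefore included whenever $E(XX^T)$ is nonsingular, which is needed to identify $\beta$. If $\beta$ is H\"older continuous with exponent $\theta$, (A3) holds however $\Sigma(u)$ varies.

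A dyadic interval has the form $[m2^{-k},(m+1)2^{-k})\subset[0,1]$, and a dyadic number is a power of $1/2$. Fix a predictor $j$ and a dyadic width $w\le1/n$. Call the dyadic intervals of length $w$ cells, and call a cell full if it contains at least $p$ of the $u_i$. In a full cell $J$, take the $p$ observations with the smallest indices $i$; the sample is not sorted. Let $\mathbf X_J$ be their $p\times p$ design matrix, and let $\mathbf X_J^{(j)}$ be this matrix with column $j$ replaced by the responses. Put
\[
A_J=(\det\mathbf X_J)^2,\qquad B_J=\det\mathbf X_J\,\det\mathbf X_J^{(j)} .
\]
By Cramer's rule, $B_J/A_J$ is the $j$th coefficient of the exact, or elemental, fit to these observations. For a dyadic interval $I$ of length $|I|\ge1/n$, define
\begin{equation}
\label{equ:elemental}
\hat\beta_j(I,w)=\sum_{J\subset I}B_J\Big/\sum_{J\subset I}A_J ,
\end{equation}
where the sums run over the $N(I,w)$ full cells in $I$, and $0/0=0$. Weighting elemental fits by squared determinants goes back to Jacobi. The unbiasedness property we use also underlies volume sampling \citep{Derezinski:2022}.

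Narrower cells reduce the confounding, but fewer of them are full. We combine the widths by a variant of the rules of \citet{Lepski:1990} and \citet{Goldenshluger:1997}. Go through the dyadic $w\in[n^{-3},n^{-1}]$ with $N(I,w)\ge\log^2n$, from the largest to the smallest. Starting from $0$, replace the current value each time by the nearest point of
\begin{equation}
\label{equ:interval}
\big[\hat\beta_j(I,w)-N(I,w)^{-1/2}\log n,\ \hat\beta_j(I,w)+N(I,w)^{-1/2}\log n\big].
\end{equation}
Denote the final value by $\hat\beta_j(I)$.

\subsection{Algorithm for predictor-specific knots selection}
\label{sec:algorithm}

Let $t_0$ be the largest dyadic number not exceeding $1/\log n$, and let $R=\log n$. The local maxima of $\beta_j$ are found in three steps, with ties broken from left to right.
\begin{enumerate}
\item Local estimation: Compute $\hat\beta_j(I)$ for all dyadic $I$ with $1/n\le|I|\le t_0$.
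\item Detection: Call a union of consecutive dyadic intervals of length $t_0$ a bracket if the estimate on one of them exceeds the estimates on both the first and the last by more than $1/\log n$. Go through the brackets from the shortest to the longest, and keep each one that is disjoint from those already kept.
\item Refinement: In each kept bracket, pick the dyadic interval of length $t_0$ with the largest estimate. Then, for $t=t_0/2,t_0/4,\ldots$ with $t\ge1/n$, take as candidates the dyadic intervals of length $t$ in the bracket that are within distance $Rt$ of the previous pick, and pick the one with the largest estimate. The midpoint of the last pick is a knot.
\end{enumerate}
Local minima are found by applying the same steps to $-y$. The two runs together give the knots $d_1\le\cdots\le d_L$ of predictor $j$. The sums in (\ref{equ:elemental}) can be accumulated along the dyadic tree, so the cost is $O(n\log n)$. Step~2 follows the narrowest-first principle of \citet{Baranowski:2019}, and Step~3 adapts the recursive search of \citet{Arias:2022}.

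\subsection{Theoretical properties of the knots}
\label{sec:theory}

\begin{definition}
\label{turningpoint}
A point $c\in(0,1)$ is a turning point of $\beta_j$ if, for some $\Delta>0$, $\beta_j$ is strictly monotone in opposite directions on $[c-\Delta,c]$ and $[c,c+\Delta]$. It has order $s>0$ if, for some $M\ge1$,
\begin{equation}
\label{equ:order}
M^{-1}|u-c|^s\le|\beta_j(u)-\beta_j(c)|\le M|u-c|^s\qquad(|u-c|\le1/M).
\end{equation}
We call $\beta_j$ piece-wise monotone if it has finitely many turning points $c_1<\cdots<c_K$ and is strictly monotone on each of the $K+1$ intervals they determine.
\end{definition}

A kink has order $1$, and a smooth extremum with non-zero curvature has order $2$. For an integer $r\ge1$, put
\[
\gamma_r(s,\theta)=\min\Big\{\frac1{2s+1},\ \frac{r}{2s+1+(r-1)s/\theta}\Big\}.
\]
For $r\ge2$, the second term is the smaller one exactly when $\theta<s/(2s+1)$.

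\begin{theorem}
\label{theorem1}
Suppose {\rm(A1)--(A3)} hold, and let $d_1\le\cdots\le d_L$ be the knots of predictor $j$.

{\rm(i)} For every turning point $c$ of $\beta_j$, $\min_l|d_l-c|\to0$ in probability. If $c$ has order $s$, then for some constant $C$,
\[
\pr\Big\{\min_l|d_l-c|\le Cn^{-\gamma_p(s,\theta)}(\log n)^{1+1/s}\Big\}\to1 .
\]

{\rm(ii)} If $\beta_j$ is piece-wise monotone, then $\pr(L=K)\to1$. If its turning points have orders $s_1,\ldots,s_K$, then for every $\gamma<\min_k\gamma_p(s_k,\theta)$,
\[
\pr\Big(L=K,\ \max_{k\le K}|d_k-c_k|<n^{-\gamma}\Big)\to1,\qquad n\to\infty .
\]
\end{theorem}

The algorithm uses none of $K$, $s_k$, $\theta$ and $M$. The conclusion $L=K$, which \citet{Wang:2022} state only for piece-wise linear coefficients, holds here for all piece-wise monotone ones. The exponent equals $1/(2s+1)$ if $X$ is independent of $u$, however rough the other coefficients are. It also equals $1/(2s+1)$ if $\beta$ is H\"older continuous with exponent $1/2$, however $X$ depends on $u$.

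To decide whether the smaller exponent in the other cases is unavoidable, let $0<\eta\le\min(s,1)$ and $0\le\kappa\le1$. Let $\mathcal P$ be the class of distributions that satisfy (A1), (A2) and
\[
\|\beta(u)-\beta(v)\|\le M|u-v|^\eta,\qquad\|\Sigma(u)-\Sigma(v)\|\le M|u-v|^\kappa ,
\]
and for which $\beta_1$ is piece-wise monotone, with turning points that satisfy (\ref{equ:order}) and are at least $1/M$ away from each other and from $0$ and $1$. Then (A3) holds with $\theta=\eta+\kappa$. For $\kappa=0$ the condition on $\Sigma$ is implied by (A1), so the dependence is unrestricted. For any rule that outputs knots for $\beta_1$, let $\mathcal E(x)$ be the event that $L=K$ and $\max_k|d_k-c_k|\le x$.

\begin{theorem}
\label{theorem2}
Let $\theta=\eta+\kappa$.

{\rm(i)} A version of the algorithm that uses $\theta$, $s$ and $M$ satisfies
\[
\lim_{\rho\to\infty}\ \liminf_{n\to\infty}\ \inf_{\mathcal P}\ \pr\big\{\mathcal E(\rho n^{-\gamma_p(s,\theta)})\big\}=1 .
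\]

{\rm(ii)} Let $r=p$ if $\kappa=0$, and $r=\min(p,2)$ if $\kappa>0$. If $M$ exceeds a constant depending on $(p,s,\eta,\kappa)$, there is $\rho>0$ such that
\[
\limsup_{n\to\infty}\ \sup_{\text{all rules}}\ \inf_{\mathcal P}\ \pr\big\{\mathcal E(\rho n^{-\gamma_r(s,\theta)})\big\}\le\frac23 .
\]
This remains true if it is known that $K=1$ and that $\epsilon\sim N(0,1)$ is independent of $(X,u)$.
\end{theorem}

Under unrestricted dependence the minimax rate is therefore $n^{-\gamma_p(s,\theta)}$ for every $p$, with no logarithmic gap. For example, if $s=2$ and $\eta=1/4$, the exponent is $p/(8p-3)$. It equals $1/5$, $2/13$ and $1/7$ for one, two and three predictors. The two bounds also match for every $\kappa$ when $p\le2$. For every $p\ge2$ and every $\kappa$, the single-curve rate $n^{-1/(2s+1)}$ is attainable if and only if $\eta+\kappa\ge s/(2s+1)$.

When $p=2$, the product $s\gamma_2(s,\theta)$ is the exponent that \citet{Kennedy:2024} obtain for the value of an $s$-smooth treatment effect with one covariate. Theorem~\ref{theorem2} shows that this pairwise exponent is no longer attainable when $p\ge3$, $\kappa=0$ and $\theta<s/(2s+1)$.

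\subsection{Comparison with penalized segmentation}
\label{sec:comparison}

The knots of \citet{Wang:2022} minimize $\sum_S(|S|\log\hat\sigma_S^2+\lambda_0\log n)$ over partitions of the sorted sample into segments $S$ with $|S|\ge n^\alpha$. Here $\hat\sigma_S^2$ is the mean squared residual from regressing $y$ on $(X,uX)$ in $S$. The arXiv text prints the minimal size as $n^{-\alpha}$. We read it as $n^\alpha$, in agreement with their remark that up to $n^{1-\alpha}$ knots can be selected. Their Theorem~1 asserts accuracy $n^{-\gamma}$ for all $\gamma<1-\alpha$ and large $\lambda_0$. This can be faster than our rate, but it is not attained.

\begin{proposition}
\label{prop1}
Let $p=1$, $X=1$, and let $\epsilon\sim N(0,1)$ be independent of $u\sim\mathrm{Unif}(0,1)$. Let $0<\alpha<1$, $s\ge1$ and $\gamma>1/(2s+1)$. There is a Lipschitz, piece-wise monotone $\beta$ with a single turning point $c$, of order $s$, such that for every sufficiently large rational $\lambda_0$ the knots of the penalized segmentation satisfy
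\[
\liminf_{n\to\infty}\pr\Big(\min_l|d_l-c|<n^{-\gamma}\Big)=0 .
\]
\end{proposition}

Since $s$ is arbitrary, no $\gamma>0$ is valid for all continuous coefficients. Under independence, Theorem~\ref{theorem1} reaches every exponent below the limit $1/(2s+1)$, and does so without spurious knots.

\section{Discussion}
\label{sec:conclusion}

The turning points of each coefficient can be counted and located without independence between the predictors and the conditioner. Dependence leaves the rate unchanged when $\eta+\kappa\ge s/(2s+1)$. Below this threshold, and with no regularity of the design, the information comes from the rare places where $p$ observations nearly share a value of $u$. Each added predictor then slows the rate polynomially.

Some questions remain open. For $p\ge3$, $\kappa>0$ and $\theta<s/(2s+1)$, we have only placed the minimax exponent between $\gamma_p$ and $\gamma_2$. We do not know how much of the logarithmic factor in Theorem~\ref{theorem1} is needed when $\theta$ is unknown. Optimality refers to the class $\mathcal P$; a parametric form or further derivatives can allow faster rates. Finally, our results are asymptotic with $p$ fixed, and we have not studied the algorithm numerically.

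\appendix
\section{Proofs of the upper bounds}

Throughout the Appendix, $n$ is large, and $C$ denotes positive constants that depend only on $p$, $M$ and the exponents. Write $\beta_j(I)$ for the range of $\beta_j$ on the closure of $I$, which is a closed interval. For $1/n\le t\le1$, put
\[
e(t)=\max\big\{(nt)^{-1/2},\ (n^pt)^{-\theta/(2\theta+p-1)}\big\},
\]
and let $w(t)$ be the largest dyadic number not exceeding
\[
\min\big\{n^{-1},\ (n^pt)^{-1/(2\theta+p-1)}\big\}.
\]
When $p=1$ the proof does not use (A3) and $\gamma_1$ does not depend on $\theta$, so we then take $\theta=1$. In all cases,
\begin{equation}
\label{equ:balance}
n^{-3}\le w(t)\le n^{-1},\qquad w(t)^\theta\le e(t),\qquad nt\{nw(t)\}^{p-1}\ge2^{1-p}e(t)^{-2}.
\end{equation}
The function $e$ is decreasing, and $r_n=n^{-\gamma_p(s,\theta)}$ solves $e(r_n)=r_n^s$. Hence
\begin{equation}
\label{equ:rate}
e(t)\le r_n^s\qquad(t\ge r_n).
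\end{equation}

\begin{lemma}
\label{lemma1}
Suppose {\rm(A1)--(A3)} hold.

{\rm(a)} For a dyadic $I$ of length $t\ge1/n$, and $1\le x\le1/e(t)$,
\[
\pr\big[\dist\{\hat\beta_j(I,w(t)),\beta_j(I)\}>Cxe(t)\big]\le Ce^{-x^2/C}.
\]

{\rm(b)} With probability tending to one, $\dist\{\hat\beta_j(I),\beta_j(I)\}\le Ce(|I|)\log n$ for all dyadic $I$ with $|I|\ge1/n$ and $e(|I|)\le(\log n)^{-2}$.
\end{lemma}

\begin{proof}
Fix $I$ and $w$, and condition on the cell to which each observation belongs. The observations used in a full cell $J$ are then independent draws from the law of $(X,u,y)$ given $u\in J$, and different cells are independent. Let $\Sigma_J$, $\beta_J$ and $m_J$ be the averages over $J$ of $\Sigma(u)$, $\beta(u)$ and $\Sigma(u)\beta(u)$.

If $(U_i,V_i)$ $(i=1,\ldots,p)$ are independent copies of a pair of $p$-vectors, expanding both determinants gives
\[
E\{\det(U_1,\ldots,U_p)\det(V_1,\ldots,V_p)\}=p!\det E(U_1V_1^T).
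\]
With Cramer's rule this yields
\[
EA_J=p!\det\Sigma_J\ge M^{-p},\qquad EB_J=b_JEA_J,\qquad b_J=(\Sigma_J^{-1}m_J)_j .
\]
Moreover,
\[
m_J-\Sigma_J\beta_J=\frac1{2w^2}\int_J\int_J\{\Sigma(u)-\Sigma(v)\}\{\beta(u)-\beta(v)\}\,du\,dv .
\]
By (A1) and (A3), $b_J$ is thus within $Cw^\theta$ of $\beta_j(I)$. If $p=1$, it is a weighted average of $\beta_1$ and lies in $\beta_1(I)$. The convex combination $\bar b=\sum b_JEA_J/\sum EA_J$ therefore satisfies
\begin{equation}
\label{equ:bias}
\dist\{\bar b,\beta_j(I)\}\le Cw^\theta .
\end{equation}

Write $N=N(I,w)$. The sum $\sum(B_J-\bar bA_J)$ has mean zero. Its $N$ terms are independent, and each is bounded by $C(1+\sum|\epsilon_i|)$, with the sum over the $p$ errors used in that cell. After centering, the terms are therefore sub-Gaussian with a constant $C$. Also $0\le A_J\le C$, so Hoeffding's inequality gives $\sum A_J\ge N/C$ except with probability $e^{-N/C}$. Conditionally on the cell memberships, for $N\ge1$ and $x>0$,
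\begin{equation}
\label{equ:deviation}
\pr\big\{|\hat\beta_j(I,w)-\bar b|>xN^{-1/2}\big\}\le2e^{-x^2/C}+e^{-N/C}.
\end{equation}

We now remove the conditioning. A cell is full with probability at least $\binom npw^p(1-w)^{n-p}\ge(nw)^p/C$, so $EN\ge nt(nw)^{p-1}/C$. The indicators that the cells are full are increasing functions of distinct multinomial counts. They are negatively associated, and the Chernoff bound $\pr(N\le EN/2)\le e^{-EN/8}$ applies \citep{Dubhashi:1998}. By (\ref{equ:balance}),
\begin{equation}
\label{equ:count}
\pr\big\{N(I,w(t))<e(t)^{-2}/C\big\}\le\exp\{-e(t)^{-2}/C\}.
\end{equation}
Part (a) follows from (\ref{equ:balance}) and (\ref{equ:bias})--(\ref{equ:count}).

For (b), there are $O(n\log n)$ pairs $(I,w)$. Take $x=\log n$ in (\ref{equ:deviation}) and apply a union bound. With probability tending to one, every interval (\ref{equ:interval}) in use contains its own $\bar b$. By (\ref{equ:count}) we may also assume that $N(I,w(t))\ge e(t)^{-2}/C\ge\log^2n$ for every $I$ in (b), where $t=|I|$. The width $w(t)$ is then used, and just after its use the current value lies in
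\[
T=\big\{x:\dist(x,\beta_j(I))\le Ce(t)\log n\big\}.
\]
Every later interval has $w<w(t)$, so it meets $T$ by (\ref{equ:bias}). On the real line, projecting a point of an interval $T$ onto an interval that meets $T$ gives a point of $T$. Hence $\hat\beta_j(I)\in T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem1}]
We treat maxima, as minima are symmetric, and work on the event of Lemma~\ref{lemma1}(b).

\emph{Detection.} At length $t_0$, each estimate is within $Ce(t_0)\log n=o(1/\log n)$ of the range of $\beta_j$ on its interval. The closure of a bracket therefore contains points $v'<v<v''$ with $\beta_j(v)>\max\{\beta_j(v'),\beta_j(v'')\}$. So every bracket contains a local maximum of $\beta_j$ in its interior.

Let the turning point $c$ be a maximum. Take any $\delta>0$ so small that $\beta_j$ is strictly monotone on $[c-3\delta,c]$ and on $[c,c+3\delta]$. By continuity, for large $n$, the intervals of length $t_0$ from the one containing $c-\delta/2$ to the one containing $c+\delta/2$ form a bracket inside $(c-\delta,c+\delta)$. This bracket is either kept or meets a kept bracket that is no longer than itself. Some kept bracket thus lies in $(c-3\delta,c+3\delta)$, and it must contain $c$. Its knot lies in it. As $\delta$ is arbitrary, the first claim of (i) follows.

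If $\beta_j$ is piece-wise monotone, the kept brackets are disjoint, each contains a maximum, and each maximum lies in a kept bracket containing no other turning point. The same holds for minima. Hence $L=K$, and taking $\delta$ small shows that $d_k$ is the knot of the bracket of $c_k$.

\emph{Refinement.} Let $c$ satisfy (\ref{equ:order}), enlarging $M$ if necessary, and take $\delta\le1/(4M)$. Put $R_0=\{M(M+2)\}^{1/s}$, so that $R\ge2R_0$ for large $n$. At length $t_0$, regard all intervals of the bracket as candidates. Call the step at length $t$ accurate if the estimate on every candidate $I$ is within $t^s$ of $\beta_j(I)$.

Suppose that this step is accurate and that the interval containing $c$ is a candidate. The estimate on that interval is at least $\beta_j(c)-(M+1)t^s$. The closure of the pick then contains a point $v$ with $\beta_j(v)\ge\beta_j(c)-(M+2)t^s$, and (\ref{equ:order}) gives $|v-c|\le R_0t\le Rt/2$. So the interval containing $c$ is a candidate at length $t/2$ too.

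By induction, if the steps at lengths $t_0,\ldots,t$ are accurate, the pick of length $t$ is within $R_0t$ of $c$. Every point of a later pick of length $t'$ is within $(R+1)t'$ of the preceding pick. Summing over $t'=t/2,t/4,\ldots$, the resulting knot $d$ satisfies
\begin{equation}
\label{equ:refine}
|d-c|\le(R_0+R+2)t\le3Rt .
\end{equation}
By Lemma~\ref{lemma1}(b) and (\ref{equ:rate}), all steps with $t\ge Cr_n(\log n)^{1/s}$ are accurate. The smallest such dyadic $t$ lies in $[1/n,t_0]$, because $0<\gamma_p<1$. Inserting it in (\ref{equ:refine}) with $R=\log n$ completes (i), and (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem2}(i)]
Run the algorithm with $R=2R_0$ and with $\hat\beta_1(I,w(|I|))$ in place of $\hat\beta_1(I)$. Apply Lemma~\ref{lemma1}(a) with $x=\log n$ to the $O(\log n)$ intervals of length $t_0$. With probability tending to one uniformly over $\mathcal P$, all their errors are at most $Ce(t_0)\log n$, which is polynomially small in $n$. The step at length $t_0$ is then accurate. The detection argument holds uniformly with $\delta=1/(8M)$, since by (\ref{equ:order}) the bracket used there has contrast at least $M^{-1}(\delta/4)^s-o(1)$.

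Fix a turning point $c$. If all earlier steps are accurate, the candidates of length $t<t_0$ belong to the non-random family of dyadic intervals within $(2R_0+R+2)t$ of $c$. This family has at most $C$ members. For $t\ge Cr_n$, use (\ref{equ:rate}) and Lemma~\ref{lemma1}(a) with $x=(t/r_n)^s/C$. They show that the first inaccurate step occurs at length $t$ with probability at most $C\exp\{-(t/r_n)^{2s}/C\}$. The sum of these bounds over dyadic $t\ge\rho'r_n$ tends to zero as $\rho'\to\infty$, uniformly in $n$. When all these steps are accurate, (\ref{equ:refine}) gives $|d-c|\le6R\rho'r_n$. A union bound over the $K\le M$ turning points ends the proof.
\end{proof}

\section{Proof of the lower bound}

As in \citet{Robins:2009} and \citet{Kennedy:2024}, we compare two mixtures in which the design and the nuisance coefficients fluctuate together. We also use moment matching, in the manner of \citet{Lepski:1999}. The construction below hides a change of $\beta_1$ from every group of $r-1$ observations, while $u$ stays uniform and all coefficients stay continuous.

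\subsection{Two hypotheses for the first coefficient}

Let $t=\rho_0n^{-\gamma_r(s,\theta)}$ with $0<\rho_0\le1$. The constants below do not depend on $\rho_0$ or $M$. Let $\chi$ be the identity outside $(1/2-2t,1/2+2t)$, let $\chi(1/2+t)=1/2$, and interpolate linearly, so that the slopes are $2/3$ and $2$. Put
\[
f_0(u)=-|u-1/2|^s,\qquad f_1=f_0\circ\chi,\qquad D=f_1-f_0 .
\]
For large $M$, both functions meet the requirements on $\beta_1$, with single turning points $1/2$ and $1/2+t$. We have $D(u)=t^sD_1\{(u-1/2)/t\}$ for a fixed $\eta$-H\"older function $D_1$ supported on $[-2,2]$.

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $H$ is a metric that bounds the total variation distance, and that $H^2$ is jointly convex, subadditive over products, and at most the $\chi^2$ divergence. It suffices to find two priors on $\mathcal P$, with $\beta_1=f_0$ and $\beta_1=f_1$ respectively, whose laws for the sample satisfy $H\le1/3$. Indeed, the two events $\mathcal E(t/3)$ are disjoint, so their probabilities under the respective laws then add up to at most $4/3$. This gives the theorem with $\rho=\rho_0/3$.

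Suppose first that $\gamma_r=1/(2s+1)$. Let $X$ be uniform on the standard basis $\mathbf e_1,\ldots,\mathbf e_p$ and independent of $u$, and let the other coefficients vanish. With standard normal errors, $H^2\le Cnt^{2s+1}\le C\rho_0$, which suffices.

From now on $r\ge2$ and $\theta<s/(2s+1)$. Put
\begin{equation}
\label{equ:scales}
w=t^{s/\theta},\qquad b=w^\kappa/2,\qquad m=\lceil1/\eta\rceil .
\end{equation}
Then $w\le t$. Since $s\gamma_r/\theta>1$, the product $nw$ is at most a fixed negative power of $n$. The definition of $\gamma_r$ gives
\begin{equation}
\label{equ:information}
nt^{2s+1}(nw)^{r-1}\le\rho_0 .
\end{equation}

\subsection{Hiding a shift from $r-1$ observations}

Let $q=(q_1,\ldots,q_p)$ and $\zeta=(\zeta_2,\ldots,\zeta_r)$ have independent coordinates, uniform on $[-1,1]$, and write $E_0$ for their expectation. Put
\[
z^0=\Big(-\sum_{a=2}^r\zeta_a,\ \zeta_2,\ldots,\zeta_r,\ 0,\ldots,0\Big)\in\mathbf R^p .
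\]
The coordinates of $z^0$ add up to zero. We shall raise their sum to $\tau$ and reweight $(q,\zeta)$, so that the increase always appears to fall on a coordinate that is not observed.

Let $\ell_0=1,\ell_1,\ell_2,\ldots$ be the orthonormal polynomials of the uniform law on $[-1,1]$. For $0<\tau\le1$, define
\[
G(x)=\sum_{i=0}^{r-1}\ell_i(-1/b)\ell_i(x),\qquad
S(x)=\tau^{-1}\sum_{i=1}^m\{E_0\ell_i(\zeta_2+\tau)\}\ell_i(x).
\]
Expanding a polynomial $Q$ in this basis shows that
\begin{align}
E_0\{G(q_a)Q(q_a)\}&=Q(-1/b)&&(\deg Q\le r-1),\label{equ:G}\\
E_0[\{1+\tau S(\zeta_a)\}Q(\zeta_a)]&=E_0Q(\zeta_a+\tau)&&(\deg Q\le m).\label{equ:S}
\end{align}
In particular, $E_0G(q_a)=1$ and $E_0S(\zeta_a)=0$. Since $E_0\ell_i(\zeta_2)=0$ for $i\ge1$, we have $|S|\le C$ on $[-1,1]$, uniformly in $\tau$. Next put
\[
W_a=G(q_a)\prod_{a'<a}\{1-G(q_{a'})\}\quad(a<r),\qquad W_r=\prod_{a'<r}\{1-G(q_{a'})\}.
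\]
Then $\sum_{a=1}^rW_a=1$, and $E_0W_a=0$ for $a\ge2$. Also $|W_a|\le C/b$. Indeed, if $\kappa=0$ then $b=1/2$ is fixed, and if $\kappa>0$ then $r=2$ and $G(x)=1-3x/b$. Take $\tau=\tau_0b$, with a constant $\tau_0>0$ so small that
\begin{equation}
\label{equ:tilt}
h(q,\zeta)=1+\tau\sum_{a=2}^rW_aS(\zeta_a)=W_1+\sum_{a=2}^rW_a\{1+\tau S(\zeta_a)\}
\end{equation}
lies in $[1/2,3/2]$. As $E_0h=1$, it is a probability density with respect to the uniform law.

\begin{lemma}
\label{lemma2}
Let $Q(q)$ be a product of at most $r-1$ factors of the form $1+b\psi q_a$, where $\psi\in[0,1]$ and $a\le p$ may vary between factors. Let $F(z)$ be a polynomial of degree at most $m$ that depends on $z_a$ only if $1+bq_a$ is one of the factors. Then
\[
E_0\{hQF(z^0+\tau\mathbf e_1)\}=E_0\{QF(z^0)\}.
\]
\end{lemma}

\begin{proof}
Replacing $\zeta_a$ by $\zeta_a+\tau$ turns $z^0+\tau\mathbf e_1$ into $z^0+\tau\mathbf e_a$. By (\ref{equ:S}) and (\ref{equ:tilt}), the left side therefore equals
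\[
\sum_{a=1}^rE_0(W_aQ)\,E_0F(z^0+\tau\mathbf e_a).
\]
We claim that $E_0(W_aQ)=0$ whenever $F$ depends on $z_a$. This expectation factorizes over the coordinates of $q$. If $a<r$, the factor for $q_a$ vanishes by (\ref{equ:G}), because $1+bq_a$ divides $Q$. If $a=r$, at most $r-2$ factors of $Q$ involve $q_1,\ldots,q_{r-1}$. Some $q_{a'}$ with $a'<r$ is then absent from $Q$, and it contributes the factor $E_0\{1-G(q_{a'})\}=0$. This proves the claim. We may thus replace $F(z^0+\tau\mathbf e_a)$ by $F(z^0)$ in every term, and $\sum_aW_a=1$ gives the result.
\end{proof}

\subsection{The two priors}

For integers $l$, define
\[
\phi_l(u)=(1-|u/w-l|)_+,\qquad\psi_l(u)=\min\{1,(2-|u/w-l|)_+\}.
\]
Then $\sum_l\phi_l=1$, and $\psi_l=1$ wherever $\phi_l\ne0$. At most four of the $\psi_l$ are non-zero at any point.

Attach to the integers independent latent variables $(q_l,z_l)$. Under prior 0, each is distributed as $(q,z^0)$ with $(q,\zeta)$ uniform. Under prior 1, each is distributed as $(q,z^0+\tau\mathbf e_1)$ with $(q,\zeta)$ having density $h$. For $a=1,\ldots,p$, put
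\begin{align*}
\pi_a(u)&=\frac1{8p}\prod_l\{1+b\psi_l(u)q_{l,a}\},\\
\mu_a(u)&=1(a=1)f_0(u)+\tau^{-1}D(u)\sum_l\phi_l(u)z_{l,a},
\end{align*}
and let $\pi_0=1-\sum_{a\ge1}\pi_a$. Each product lies in $[1/16,81/16]$, so all of $\pi_0,\ldots,\pi_p$ are at least $1/(128p)$.

Let $v_0=0$, $v_1=\mathbf e_1-\mathbf e_2-\cdots-\mathbf e_p$, and $v_a=\mathbf e_a$ for $a\ge2$. Given $u$, let $X=v_a$ with probability $\pi_a(u)$. Set $\beta_1=\sum_{a\ge1}\mu_a$ and $\beta_a=\mu_a$ for $a\ge2$, so that $v_a^T\beta=\mu_a$ for $a\ge1$. Let $\epsilon\sim N(0,1)$ be independent of $(X,u)$.

Then $\beta_1=f_0$ under prior 0 and $\beta_1=f_1$ under prior 1. By (\ref{equ:scales}), the other coefficients are bounded by $Ct^s/\tau\le Cw^\eta$, and their $\eta$-H\"older constants are at most $C\tau^{-1}t^s(t^{-\eta}+w^{-\eta})\le C$. Since $v_1,\ldots,v_p$ is a basis, $\Sigma(u)=\sum_a\pi_a(u)v_av_a^T$ has eigenvalues at least $1/C$. Moreover,
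\[
\|\Sigma(u)-\Sigma(v)\|\le Cb\min(1,|u-v|/w)\le C|u-v|^\kappa .
\]
Both priors are therefore supported on $\mathcal P$ when $M$ is large.

\subsection{Distance between the two mixtures}

Condition on $u_1,\ldots,u_n$, whose law is the same under both priors. Cut the sorted sample into clusters at all gaps of length at least $4w$. Different clusters involve disjoint sets of latent variables, so they are independent under both mixtures.

Call a cluster active if $D(u_i)\ne0$ at one of its points. An inactive cluster depends on the latent variables only through the $q_l$. Their law is the same under both priors, because $E_0S(\zeta_a)=0$. Inactive clusters thus contribute nothing.

Fix an integer $k_0\ge r$, depending only on $p$ and the exponents, such that $n(nw)^{k_0}\to0$. We claim that the two laws of a cluster with $k$ points satisfy
\begin{equation}
\label{equ:cluster}
H^2\le Cw^{2\eta(m+1)}\quad(k<r),\qquad H^2\le Ct^{2s}\quad(r\le k\le k_0).
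\end{equation}
Such a cluster involves at most $4k_0$ latent variables. Switch them from prior 0 to prior 1 one at a time. By the triangle inequality and convexity, it is enough to prove (\ref{equ:cluster}) when one variable $(q_l,z_l)=(q,z)$ is switched and the others are held at arbitrary fixed values in their supports.

Number the points of the cluster $1,\ldots,k$, and consider the outcome $X_i=v_{a_i}$ $(i\le k)$. Subtract from each response the part of its mean that does not involve $z$, and call the resulting vector $Y$. Given $(q,z)$, the joint density of $(a_1,\ldots,a_k,Y)$ is the standard normal density of $Y$ multiplied by $\Pi(q)F(z)$, where
\[
\Pi(q)=\prod_{i\le k}\pi_{a_i}(u_i),\qquad
F(z)=\exp\Big\{\sum_{i:a_i\ne0}\big(Y_ig_iz_{a_i}-g_i^2z_{a_i}^2/2\big)\Big\},
\]
and $g_i=\tau^{-1}D(u_i)\phi_l(u_i)$. We have $|g_i|\le g$, where $g=Ct^s/\tau\le Cw^\eta$. For $\|z\|\le2p$, the derivatives of $F$ of order $\nu\le m+1$ are bounded by $Cg^\nu e^{C\|Y\|}$. Also $E_0\{\Pi F(z^0)\}\ge e^{-C\|Y\|}/C$. Put
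\[
\Lambda=E_0\{h\Pi F(z^0+\tau\mathbf e_1)\}-E_0\{\Pi F(z^0)\}.
\]
A bound $|\Lambda|\le xe^{C\|Y\|}$ for all outcomes then implies that the $\chi^2$ divergence, and hence $H^2$, is at most $Cx^2$.

Let $k<r$. Expand each factor $\pi_0=1-\sum_{a\ge1}\pi_a$ in $\Pi$. This writes $\Pi$ as a linear combination of products $Q$ with at most $k$ factors, of the form in Lemma~\ref{lemma2}. Every such product contains $1+b\psi_l(u_i)q_{a_i}$ for each $i$ with $a_i\ne0$, and $g_i\ne0$ implies $\psi_l(u_i)=1$. Lemma~\ref{lemma2} therefore applies to the Taylor polynomial of $F$ of degree $m$ at $z=0$. Only the remainder contributes, so $|\Lambda|\le Cg^{m+1}e^{C\|Y\|}$. This proves the first bound in (\ref{equ:cluster}).

Let $r\le k\le k_0$. By (\ref{equ:tilt}) and $E_0S(\zeta_a)=0$,
\begin{align*}
\Lambda={}&E_0\Pi\cdot E_0\{F(z^0+\tau\mathbf e_1)-F(z^0)\}\\
&+\tau\sum_{a=2}^rE_0(W_a\Pi)\,E_0\big[S(\zeta_a)\{F(z^0+\tau\mathbf e_1)-F(0)\}\big].
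\end{align*}
For $a\ge2$ we have $E_0W_a=0$, $|W_a|\le C/b$ and $|\Pi(q)-\Pi(0)|\le Cb$, so $|E_0(W_a\Pi)|\le C$. Hence $|\Lambda|\le C\tau ge^{C\|Y\|}\le Ct^se^{C\|Y\|}$, which proves the second bound.

An active cluster with at least $k$ points contains a point in the support of $D$ that has $k-1$ other points within distance $4kw$. The expected number of such clusters is at most $4nt(8knw)^{k-1}$. Use (\ref{equ:cluster}), and $H^2\le2$ for clusters with more than $k_0$ points. Summing over clusters and averaging over the $u_i$, the two mixtures satisfy
\[
H^2\le Cnw^{2\eta(m+1)}+Cnt^{2s+1}(nw)^{r-1}+Cn(nw)^{k_0}.
\]
The first term tends to zero because $w\le1/n$ and $\eta m\ge1$. The third tends to zero by the choice of $k_0$. The second is at most $C\rho_0$ by (\ref{equ:information}). Taking $\rho_0$ small proves Theorem~\ref{theorem2}(ii). \qed

\section{Proof of Proposition~\ref{prop1}}

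Let $\xi_0,\xi_1,\ldots$ be independent and uniform on $[1/4,3/4]$. Put $a_0=0$, $a_{m+1}=a_m+2^{-m-1}\xi_m$ and $J_m=[a_m,a_m+2^{-m}]$. These intervals decrease to a point $c$, whose distance to either end of $J_m$ lies between $2^{-m-3}$ and $2^{-m}$. Let $\beta$ equal $-2^{-ms}$ at both ends of $J_m$ and $0$ at $c$, and interpolate linearly. Then $\beta$ is Lipschitz and piece-wise monotone, and its only turning point $c$ has order $s$.

Fix $\gamma'$ with $1/(2s+1)<\gamma'<\gamma$, and choose $m$ with $n^{-\gamma'}/2<2^{-m}\le n^{-\gamma'}$. The function $\tilde\beta=\min(\beta,-2^{-ms})$ is constant on $J_m$ and depends only on $\xi_0,\ldots,\xi_{m-1}$. The Kullback--Leibler divergence between the samples under $\beta$ and $\tilde\beta$ is at most $n^{1-\gamma'(2s+1)}$.

Consider the sample under $\tilde\beta$. Chi-squared tail bounds and a union bound show that the following holds with probability $1-O(1/n)$. For each of the at most $n^2$ segments $S$ with $|S|\ge n^\alpha$, the error vector $\epsilon_S$ satisfies
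\[
\big|\|\epsilon_S\|^2-|S|\big|\le C(|S|\log n)^{1/2},
\]
and its projection on the two regressors $1$ and $u$ has squared norm at most $C\log n$. For a segment whose $u_i$ all lie in $J_m$, the expansion $\log(1+x)=x+O(x^2)$ then gives
\[
\Big||S|\log\hat\sigma_S^2-\sum_{i\in S}(\epsilon_i^2-1)\Big|\le C_0\log n
\]
for a constant $C_0$. Merging two adjacent segments of this kind changes the criterion by at most $(3C_0-\lambda_0)\log n$. If $\lambda_0>3C_0$, the optimal partition therefore has at most two knots in $J_m$. Knots outside $J_m$ are at distance at least $2^{-m-3}>n^{-\gamma}$ from $c$.

Given $\xi_0,\ldots,\xi_{m-1}$, the point $c$ is independent of the sample under $\tilde\beta$ and has density at most $2^{m+2}$. Using Pinsker's inequality to return to $\beta$, we obtain
\[
E_\xi\,\pr_\beta\Big(\min_l|d_l-c|<n^{-\gamma}\Big)\le C\big[n^{\{1-\gamma'(2s+1)\}/2}+n^{-1}+n^{\gamma'-\gamma}\big].
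\]
The right side is summable along $n=2^k$. For almost every $\xi$, the probability thus tends to zero along this sequence, simultaneously for all rational $\lambda_0>3C_0$. Any such $\xi$ gives the required $\beta$. \qed

\end{document}
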